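# The exact power of structural message-passing: cycle counting stops at length eleven

Claude

*Autonomous unpublished manuscript*

## Abstract

Structural message-passing (SMP) propagates one-hot node identifiers through permutation equivariant layers, and stores an $n\times c$ matrix at each of the $n$ nodes. We determine how powerful this framework can be made on connected graphs when its depth, width and layer functions are unrestricted. First, we characterize the graphs it distinguishes by the homomorphism counts of an explicit family of patterns. SMP can count the cycles or the paths on $k$ nodes if and only if $k\le 11$, and a layer that pools over triples of neighbors reaches this limit. Second, we allow the node states to lie in any linear representation of the symmetric group, keeping every layer equivariant. For a large enough fixed degree bound and large $n$, the least state dimension that allows $k$-cycles to be counted is exactly $n-1$ for $k\le 11$, and exactly $n(n-3)/2$ for $k\ge 12$. The latter is also the exact dimension required for universality at every fixed degree bound $d\ge3$. In particular, the universality theorem originally stated for SMP fails, and no representation of subquadratic dimension can restore it.

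## 1 Introduction

Message-passing neural networks (MPNNs) are local and permutation equivariant, but they cannot count cycles of any length. Node identifiers remove this limitation, at the price of tying the computation to an arbitrary numbering. Vignac, Loukas and Frossard [1] proposed *structural message-passing* (SMP) to get the benefit without paying the price. Each node keeps a matrix, its local context, with one row for every node of the graph. Renumbering the nodes only permutes these rows.

Their paper gives two very different estimates of the resulting power. Its fast implementation is bounded by provably powerful graph networks (PPGN) [2], which count cycles only up to length seven [3]. At the other end, [1, Theorem 2] asserts that arbitrary equivariant layers of width $2d$ can identify every connected graph of degree at most $d$. It is therefore natural to ask how much can really be gained by designing better layers.

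This work answers the question exactly. We describe the patterns whose counts make up everything that SMP can know about a graph. Better layers raise the cycle length from seven to eleven, and nothing raises it further.

We then show that the matrix shape of the contexts is not the cause. Any linear node state faces the same limit until its dimension reaches $n(n-3)/2$. At that dimension, equivariant message-passing becomes universal on graphs of bounded degree. For cycle counting, the whole range from $n-1$ to $n(n-3)/2-1$ thus offers exactly the same power.

**Notation.** Input graphs are simple, connected and unattributed, with node set $V=\{1,\dots,n\}$, $n\ge2$, and adjacency matrix $A$. Node $i$ has neighbors $N_i$, degree $d_i$ and closed neighborhood $N[i]=N_i\cup\{i\}$. For a pattern $F$, $\hom(F,G)$ counts the homomorphisms from $F$ to $G$, and $\mathrm{sub}(F,G)$ counts the subgraphs of $G$ isomorphic to $F$. A *quotient* of $F$ is a loop-free graph obtained by identifying vertices and merging repeated edges. The *prism* consists of two triangles joined by a perfect matching. We write $k$-FWL for the folklore $k$-dimensional Weisfeiler-Leman test.

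## 2 Related work

### 2.1 Permutation equivariant graph neural networks

The closest limitations concern networks with one feature vector per pair of nodes and a prescribed list of aggregations. Frasca et al. [4] bound node-based subgraph networks by 2-FWL. Zhang et al. [5] characterize several such architectures by homomorphism counts, extending the results of Dvořák [6] and Dell, Grohe and Rattan [7] for $k$-FWL. The best of their second-order models count paths and cycles on up to seven nodes, which is the limit of 2-FWL [3]. More generally, $k$-FWL counts a pattern exactly when all its quotients have treewidth at most $k$ [8].

These bounds do not apply to the SMP framework. Its aggregator may compare all incoming contexts jointly, and can for instance count cliques of any size. Our lower bounds cover every such aggregator. Longer cycles can also be counted by supplying precomputed structures such as paths [9], but this preprocessing lies outside the framework.

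Several of our tools are borrowed. The hard graphs come from the construction of Cai, Fürer and Immerman [10], in the form studied by Roberson [11]. Graph products are used to isolate one homomorphism count as in [12, 13], and algebras of marked patterns are used as in [14]. The main additional ingredient is Lemma 3, which assembles a single row permutation from several different isomorphisms.

### 2.2 Graph neural networks with identifiers

With identifiers and no symmetry constraint, sufficiently large MPNNs are universal [15]. Soeteman et al. [16] study networks whose *output* does not depend on the identifiers. Bechler-Speicher et al. [17] show that identifiers become useless when every *layer* is invariant to them. This corresponds to states in the trivial representation, whereas Theorem 3 treats all representations.

## 3 The power of structural message-passing

### 3.1 Model

**Layers.** An *equivariant network* consists of real linear representations $W_0=\mathbb R^n,W_1,\dots,W_L$ of the symmetric group $\mathfrak S_n$, and of layers

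$$s_i^{(0)}=\mathbb 1_i,\qquad s_i^{(t+1)}=f^{(t)}\big(s_i^{(t)},\{\!\{s_j^{(t)}:j\in N_i\}\!\}\big)\in W_{t+1}.$$

Each $f^{(t)}$ commutes with the simultaneous action of $\mathfrak S_n$ on its arguments and is otherwise arbitrary. The *dimension* of the network is $\max_{t\ge1}\dim W_t$. By induction, an isomorphism $\gamma:G\to H$ gives

$$s^{H}_{\gamma i}=\gamma\,.\,s_i^{G}\quad\text{at every layer.}\tag{1}$$

An SMP is the case $W_t=\mathbb R^{n\times c_t}$, with $\mathfrak S_n$ permuting the rows. We then write $U_i$ for the state. This is the class defined by [1, Theorem 1]: equivariant message, aggregation and update functions compose to such a layer, and every layer is obtained with messages that concatenate $U_i$ and $U_j$.

**Pooling.** As in [1], each state is reduced to an invariant before the nodes are pooled. The output is thus any function of the multiset of $\mathfrak S_n$-orbits of the final states.

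**Patterns.** A *marked pattern* is a connected graph with a *head* $h$ and an *anchor* $a$, which may coincide. The head stands for the node that holds a context, and the anchor for a row of it. *Admissible* marked patterns are generated by the following rule, in which all attached patterns have been generated earlier.

1. Take a finite set $S$, vertices $h,a\in S$ and a set $J\subseteq S\setminus\{h\}$. Join $h$ to every vertex of $J$.
2. Attach any number of *links*. A link is an admissible pattern whose head is identified with a vertex of $J\cup\{h\}$ and whose anchor is identified with a vertex of $S$.
3. Attach any number of *pendants*. A pendant is an admissible pattern whose anchor is identified with a vertex of $S$.
4. Merge repeated edges. If the result is connected and loop-free, it is admissible with head $h$ and anchor $a$.

For example, a single vertex is admissible. So is every path marked at its ends: take $S=\{h,j,a\}$ and $J=\{j\}$, with a shorter path as a link from $j$ to $a$. An unmarked graph is admissible if some marking of it is.

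### 3.2 Analysis

All proofs are given in the appendices.

**Distinguishing power.** Admissible patterns capture all the information available to SMP.

**Theorem 1 (Distinguishing power).** *Two connected graphs with the same number of nodes receive the same output from every SMP if and only if they have the same number of homomorphisms from every admissible pattern. For each admissible $F$, $\hom(F,\cdot)$ is computed by an SMP whose depth and width depend only on $F$.*

**Counting power.** We say that SMP computes a graph parameter if, for every $n$, some SMP outputs it on all connected graphs with $n$ nodes.

**Theorem 2 (Counting power).**

*(a) For a 3-connected pattern $F$, SMP computes $\hom(F,\cdot)$ if and only if $F-N[h]$ has no edge for some vertex $h$.*

*(b) For the cycle or the path $P$ on $k\ge3$ vertices, SMP computes $\mathrm{sub}(P,\cdot)$ if and only if $k\le11$.*

*In each negative case, a single pair of graphs defeats every depth, width and choice of layers.*

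The prism violates the condition in (a). It yields two non-isomorphic graphs on 24 nodes in which corresponding contexts always agree up to the order of the rows. Hence [1, Theorem 2] cannot hold as stated.

The gap in its proof is the step that chooses an orthogonal embedding of the graph in an equivariant way. In a triangle, (1) forces a node to give equal rows to its two neighbors, whereas the embedding needs orthogonal unit rows. The preliminary construction in that proof, with $n\times n$ states, is not affected.

**Memory.** One could hope for an intermediate state that is much smaller than $n\times n$ and still universal. Our main result rules this out, even for the modest task of counting 12-cycles. Let $\mathcal G_{n,d}$ be the set of connected graphs with $n$ nodes and maximum degree at most $d$.

**Theorem 3 (Exact state dimension).**

*(a) For every $k\ge3$ there is $d_k$ with the following property. For each fixed $d\ge d_k$ and all large $n$, the least dimension of an equivariant network that counts $k$-cycles on $\mathcal G_{n,d}$ is*

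$$n-1\quad\text{if }k\le11,\qquad\qquad \frac{n(n-3)}2\quad\text{if }k\ge12.$$

*(b) For each fixed $d\ge3$ and all large $n$, the least dimension of an equivariant network that distinguishes all non-isomorphic graphs of $\mathcal G_{n,d}$ is $n(n-3)/2$.*

*Without a degree bound, the value $n-1$ is unchanged, and $n(n-3)/2$ increases to at most $n(n-1)/2$.*

Another possible repair is to regard a context $U_i$ as defined only up to a rotation of its channels, as is natural for an orthogonal embedding. The state is then the Gram matrix $U_iU_i^\top$, which has low rank but lies in a representation of quadratic dimension. This does not give universality either.

**Proposition 1 (Low-rank states).** *Consider equivariant networks whose states are symmetric $n\times n$ matrices, with rows and columns permuted together. There is $\varepsilon>0$ such that, for infinitely many $n$, every such network that distinguishes all connected cubic graphs on $n$ nodes produces a state of rank at least $\varepsilon n$.*

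## 4 Implementation

The limit of Theorem 2(b) is reached by a simple layer, which applies Janossy pooling [18] to the contexts.

**$r$-ary SMP.** For $\mathbf j=(j_1,\dots,j_r)\in N_i^r$, let $Z_{\mathbf j}=[U_i,U_{j_1},\dots,U_{j_r}]$ be the concatenation along channels. Given two functions $\alpha$ and $\beta$, set

$$U_i^{(t+1)}[l]=\sum_{\mathbf j\in N_i^r}\alpha\Big(Z_{\mathbf j}[l],\ \sum_{y\in V}\beta\big(Z_{\mathbf j}[y]\big)\Big).\tag{2}$$

**Proposition 2.** *For $r\in\{1,2,3\}$, an $r$-ary SMP of constant depth and width counts all paths and cycles on at most $2r+5$ nodes. For each $n$, its functions $\alpha$ and $\beta$ can be taken to be multilayer perceptrons.*

The first three arities thus give the lengths 7, 9 and 11. By Theorem 2, no higher arity continues the sequence.

**Complexity.** The table compares the cost of one layer at constant width. The entries for 2-FWL and 3-FWL follow from [3, 8].

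| Method | Total memory | Time | Counts cycles up to length |
|---|---|---|---|
| PPGN, 2-FWL | $O(n^2)$ | $O(n^3)$ | 7 |
| 3-FWL | $O(n^3)$ | $O(n^4)$ | 9 |
| Ternary SMP | $O(n^2)$ | $O(n\sum_i d_i^3)$ | 11 |
| Any equivariant network, $n$ large | below $n^2(n-3)/2$ | unrestricted | at most 11 |

## 5 Conclusion

We have determined what SMP can distinguish, and how large an equivariant node state must be to count cycles of each length. For this task, the local context is the right design up to length eleven. From length twelve on, a node needs essentially one coordinate per pair of nodes.

Our lower bounds concern states held by nodes and layers that are all equivariant. They count coordinates, and so do not restrict sparse encodings. We leave open the threshold for *detecting* cycles, and the classification of countable patterns beyond those treated here.

## A Proof of Theorem 1

### A.1 A most powerful SMP

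Color pairs of nodes by $\chi_0(i,l)=[i=l]$. Two pairs $(i,l)$ and $(i',l')$, possibly in different graphs, have the same color $\chi_{t+1}$ if there are bijections $\sigma:N[i]\to N[i']$ and $\pi:V\to V$ with

$$\sigma i=i',\qquad \pi l=l',\qquad \chi_t(\sigma j,\pi x)=\chi_t(j,x)\ \text{ for all }j\in N[i],\ x\in V.\tag{3}$$

**Lemma 1.** *In every SMP, $U_i^{(t)}[l]$ is a function of $\chi_t(i,l)$. Conversely, for each $n$, an SMP of width one computes any numbering of the colors $\chi_t$, $t\geq1$. Two graphs receive the same output from all SMPs if and only if every color occurs equally often in both.*

*Proof.* By induction, (3) gives $U_{\sigma j}^{(t)}=\pi.U_j^{(t)}$ for all $j\in N[i]$. Equivariance then gives $U_{i'}^{(t+1)}=\pi.U_i^{(t+1)}$, which proves the first claim.

For the second, (3) defines $\chi_{t+1}(i,\cdot)$ as an equivariant function of $\chi_t(i,\cdot)$ and of the multiset of the vectors $\chi_t(j,\cdot)$, $j\in N_i$. Here and below, a layer is set to zero on inputs that never occur, which preserves equivariance.

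Finally, $\chi_{t+1}(i,l)$ determines whether $i=l$, and it determines the orbit of $U_i^{(t)}$. Equal color counts therefore give equal outputs. Unequal counts are detected by the SMP of width one. ∎

### A.2 Admissible patterns can be counted

Let $\hom(F;i,l)$ count the homomorphisms that send the head to $i$ and the anchor to $l$. We show by induction on the construction of $F$ that an SMP of constant depth and width writes this number in row $l$ of $U_i$. Summing over $i$ and $l$ then gives $\hom(F,G)$. All computed channels, including the identifier, are kept.

Let $R$ exceed the number of vertices of every pattern in the construction. A breadth-first search in each row $y$ tells every node within distance $R$ of $y$ its distance to $y$, and how many of its neighbors are closer to $y$.

A pendant $T$ placed at $y$ contributes the factor $\sum_i\hom(T;i,y)$. To compute it, start with the value $\hom(T;i,y)$ in row $y$ of each node $i$. For $R$ layers, each node other than $y$ hands its value in equal shares to its neighbors that are closer to $y$. The total is then at $y$, and $R$ more layers copy it to row $y$ of all nodes within distance $R$.

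Now let $\varphi$ send $h$ to $i$ and $J$ into $N_i$. For $x\in S$ and $y\in V$, let $w_x^\varphi(y)$ be the product of:

- the factors of the pendants at $x$, evaluated at $y$;
- $\hom(T;\varphi j,y)$, for each link $T$ with head $j$ and anchor $x$;
- $[y=\varphi x]$, if $x\in J\cup\{h\}$.

Since $F$ is connected, $w_x^\varphi(y)$ vanishes unless $y$ is within distance $R$ of $i$. It is therefore a product of entries in row $y$ of $U_i$ and of the contexts $U_{\varphi j}$. Once $\varphi$ is fixed, the vertices of $S$ are placed independently, so

$$\hom(F;i,l)=\sum_\varphi w_a^\varphi(l)\prod_{x\in S\setminus\{a\}}\ \sum_{y\in V}w_x^\varphi(y).\tag{4}$$

This is one equivariant layer.

### A.3 Admissible patterns determine the colors

Fix two connected graphs with $n$ nodes. Let $\Omega$ be the disjoint union of their sets of ordered pairs of nodes. Let $\mathcal A$ be the span of the functions $\hom(F;\cdot,\cdot)$ on $\Omega$, over all admissible $F$.

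Given $S,h,a,J$ as in the rule, call *star sum* a function

$$(i,l)\mapsto\sum_{\varphi}\prod_{m}g_m(\varphi j_m,\varphi x_m).$$

Here $g_m\in\mathcal A$, $j_m\in J\cup\{h\}$, $x_m\in S$, and every vertex outside $J\cup\{h\}$ is some $x_m$. The sum is over maps $\varphi:S\to V$ with $\varphi h=i$, $\varphi a=l$ and $\varphi(J)\subseteq N_i$.

Expanding each $g_m$ and attaching the resulting patterns as links shows that star sums belong to $\mathcal A$, since terms with a loop vanish. In particular, $\mathcal A$ is closed under products.

Paths are admissible, so $\mathcal A$ contains the positive function $\sum_{s=0}^{n-1}A^s[i,l]$. As $\Omega$ is finite, some polynomial in this function without constant term equals $1$. Thus $\mathcal A$ is a unital algebra. It consists of all functions that are constant on the classes of pairs which it does not separate.

We show by induction that $\mathcal A$ contains the indicator of every color of $\chi_t$. For $t=0$, it contains $[i=l]$ and $1$. For the inductive step, suppose that $\mathcal A$ does not separate $(i,l)$ from $(i',l')$. Let $S$ be the disjoint union of a copy $J\cup\{h\}$ of $N[i]$ and a copy $X$ of $V$, where $h$ is the copy of $i$ in the first and $a$ is the copy of $l$ in the second. Use the factors

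$$[\chi_t(\varphi j,\varphi x)=\chi_t(j,x)],\qquad j\in J\cup\{h\},\ x\in X,$$

and sum only over maps that are injective on $J$ and on $X$. By inclusion-exclusion over the partitions of $J$ and of $X$, the result is a linear combination of star sums.

This function is positive at $(i,l)$, hence also at $(i',l')$. Exchanging the roles of the two pairs shows that $d_i=d_{i'}$, so a nonzero term provides the bijections in (3). Therefore $\chi_{t+1}(i,l)=\chi_{t+1}(i',l')$, which completes the induction.

Summing an indicator over the pairs of either graph expresses its color count as the same linear combination of admissible homomorphism counts. Lemma 1 concludes the proof. ∎

## B Proof of Theorem 2

We use two standard facts [12, 14]. The functions $\hom(Q,\cdot)$ of pairwise non-isomorphic graphs $Q$ are linearly independent. Moreover,

$$\mathrm{sub}(P,\cdot)=\sum_Q c_Q\hom(Q,\cdot),\tag{5}$$

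where $Q$ ranges over the quotients of $P$ up to isomorphism and every $c_Q$ is nonzero.

### B.1 The positive cases

If $F-N[h]$ has no edge, take $S=V(F)$ and let $J$ be the set of neighbors of $h$. Every remaining edge can be attached as a link. This proves the positive part of (a).

Call a vertex of degree at least three a *branch vertex*. Let $w(F)$ be the number of vertices of $F$ plus its number of branch vertices.

**Lemma 2.** *Let $r\in\{1,2,3\}$. Every connected graph with $w(F)\le2r+5$ is admissible, with $|J|\le r$ in every application of the rule.*

*Proof.* Edges and cycles can be built with $|J|\le1$ and with the anchor at any vertex. For a cycle, attach both ends of a path at $h=a$.

Suppose next that $F$ is 2-connected and is not a cycle. Let it have $b$ branch vertices and $s$ other vertices. Then $w(F)=2b+s$, so $2\le b\le r+2$. The edges of $F$ split into *threads*, which are paths between two distinct branch vertices whose inner vertices have degree two.

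If some branch vertex $h$ has at least $b-2$ branch neighbors, let $J$ consist of $b-2$ of them, and let $S$ be the set of branch vertices. Only one vertex of $S$ lies outside $J\cup\{h\}$. Every thread therefore has an end in $J\cup\{h\}$ and can be attached as a link.

Otherwise $b\ge3$, and each branch vertex has at least $6-b$ neighbors of degree two. Hence $2s\ge b(6-b)$, which gives $w(F)\ge11,12,13$ for $b=3,4,5$ respectively. So $b=3$, $s=5$ and $r=3$. There are at least five threads and none is a single edge, so each has exactly one inner vertex. Let $h$ be such a vertex, $J$ its two neighbors, and $S$ the branch vertices together with $h$. Again, every other thread is a link.

Finally, consider a general $F$. Two blocks share at most one vertex, so their values of $w$ sum to at most $w(F)+2\le13$. All blocks but one thus have $w\le6$. Such a block is an edge, a cycle, or $K_4$ minus an edge. The last can also be built with $|J|=1$ and any anchor, by letting $S$ be all four vertices and $J\cup\{h\}$ the two branch vertices.

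Build the exceptional block first, and add the others one at a time as pendants. This is allowed because every vertex of an admissible pattern comes from the set $S$ of some application of the rule. ∎

In a quotient $Q$ of a path or cycle on $k$ vertices, each branch vertex has at least two preimages. Thus $w(Q)\le k$. Lemma 2, Theorem 1 and (5) prove the positive part of (b).

### B.2 Graphs that no SMP distinguishes

A *twisting family* over $F$ consists of graphs $G$ and $G_e$, for $e\in E(F)$, on a common node set $V$, together with a map $p:V\to V(F)$. We call $p^{-1}(v)$ the *fiber* of $v$, and require:

- **(T1)** Adjacent nodes of $G$ have equal or adjacent images. The graph $G_e$ differs from $G$ only between the fibers of the two ends of $e$.
- **(T2)** If $e$ and $e'$ meet at $v$, there is an isomorphism $G_e\to G_{e'}$ that moves only nodes in the fiber of $v$.

Given a path in $F$ from an end of $e$ to an end of $e'$, we can compose the isomorphisms of (T2) along it. The result is an isomorphism $G_e\to G_{e'}$ that preserves every fiber and moves only nodes over that path.

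**Lemma 3.** *Let $F$ be 3-connected, and suppose that $F-N[h]$ has an edge for every $h$. Run any SMP on a twisting family over $F$, with contexts $U_i$ in $G$ and $U_i^e$ in $G_e$. At every layer, $U_i^e$ is a row permutation of $U_i$ for all $i$ and $e$.*

*Proof.* We prove by induction on the layer that

$$U_i[l]=U_i^e[l]\qquad\text{whenever }p(l)\notin e.\tag{6}$$

This holds for the identifiers. Assume it at one layer, and fix $i,l,e$ with $p(l)\notin e$. Put $h=p(i)$ and $a=p(l)$, and choose an edge $uv$ of $F-N[h]$.

For every vertex $x$ of $F$, choose an edge $e_x$ that meets $\{u,v\}$ and avoids $x$. We can take $uv$ if $x\notin\{u,v\}$, another edge at $v$ if $x=u$, and another edge at $u$ if $x=v$. No $e_x$ contains $h$.

Both $e$ and $e_a$ have an end in the connected graph $F-\{h,a\}$. There is therefore an isomorphism $G_e\to G_{e_a}$ that fixes $i$ and $l$. By (1), we may assume $e=e_a$.

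For each $x$, take a fiber-preserving isomorphism $\gamma_x:G_{e_x}\to G_e$ that moves only nodes over $u$ and $v$. Take $\gamma_a$ to be the identity. Define a permutation $\pi$ of $V$ by letting it act as $\gamma_x$ on the fiber of $x$. It fixes $l$, and it need not be an isomorphism.

Since $h\notin e$, the set $N[i]$ is the same in $G$ and in $G_e$. It lies over $N[h]$, so every $\gamma_x$ fixes it pointwise. For $j\in N[i]$ and $y$ in the fiber of $x$, equations (6) and (1) give

$$U_j[y]=U_j^{e_x}[y]=U_j^e[\gamma_xy]=U_j^e[\pi y].$$

The same row permutation $\pi$ thus relates all the inputs of node $i$ in the two graphs. By equivariance, it also relates the outputs. Reading row $l$ proves (6) at the next layer. Since a suitable $l$ exists for every $e$, the statement of the lemma follows too. ∎

### B.3 The negative cases

The *parity graphs* over a connected graph $F$ [10, 11] have the nodes $(v,\xi)$, where $\xi$ assigns bits with even sum to the edges at $v$. In $G$, the nodes $(u,\xi)$ and $(v,\eta)$ are adjacent if $uv\in E(F)$ and $\xi(uv)=\eta(uv)$. In $G_e$, the equality is replaced by an inequality on the edge $e$. With $p(v,\xi)=v$, this is a twisting family: for (T2), flip the bits of $e$ and $e'$ throughout the fiber of $v$.

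**Lemma 4 (Roberson [11]).** $\hom(F,G)>\hom(F,G_e)$.

*Proof.* A homomorphism into either graph projects to a homomorphism $\psi:F\to F$. For fixed $\psi$, the lifts are the solutions of a linear system over $\mathbb F_2$. The two systems have the same matrix, and the one for $G$ is homogeneous, so it has at least as many solutions. When $\psi$ is the identity, summing all equations for $G_e$ gives $0=1$. ∎

If $F$ has minimum degree at least three, its parity graphs are connected. Indeed, two nodes of a fiber that differ in two bits agree on a third edge, and so have a common neighbor. Lemmas 3 and 4 now prove the negative part of (a).

For (b), let $F$ be the prism. It is 3-connected, and deleting any closed neighborhood leaves an edge.

Doubling a perfect matching of the prism gives an Eulerian multigraph with 12 edges. Doubling instead the three edges at a vertex $h$ and the edge of $F-N[h]$ gives one with 13 edges. By adding steps back and forth, we obtain a closed walk through all edges for every length $k\ge12$. Removing one repeated step gives an open walk with $k$ vertices that still uses all edges. So the prism is a quotient of the cycle and of the path on $k$ vertices. Let $P$ be either of them.

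Let $\times$ denote the categorical product, over which homomorphism counts multiply. By (5), for every graph $K$,

$$\mathrm{sub}(P,G\times K)-\mathrm{sub}(P,G_e\times K)=\sum_Qc_Q\big(\hom(Q,G)-\hom(Q,G_e)\big)\hom(Q,K).$$

The coefficient for the prism is nonzero by Lemma 4. By linear independence, the sum is nonzero for some $K$. Every $Q$ is connected and has an edge, so we may replace $K$ by one of its components that has an edge.

The parity graphs over the prism are connected and contain triangles. Any two of their nodes are therefore joined by walks of every large length, which makes their products with $K$ connected. These products form a twisting family over the prism, with $p$ and the isomorphisms acting on the first coordinate. By Lemma 3, no SMP distinguishes $G\times K$ from $G_e\times K$. ∎

## C Proof of Theorem 3

### C.1 Upper bounds

Let $k\le11$. By Appendix B.1 and Lemma 1, the number of $k$-cycles is determined by the color counts of some $\chi_t$. Number the colors by distinct powers of two. The vector $\chi_t(i,\cdot)$ is not constant, and a nonzero difference of two powers of two determines both. So this vector can be recovered from its class modulo constant vectors. These classes form a representation of dimension $n-1$, in which the SMP of Lemma 1 can be run.

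For universality, we flood edges as in the preliminary construction of [1]. The first layer stores at each node the set of edges incident to it. Each later layer takes the union of these sets over the closed neighborhood. Eventually every node holds all edges. Indicator vectors of edge sets lie in a representation of dimension $\binom n2$.

For degree at most $d$, pass to the quotient by the vectors $(u_x+u_y)_{\{x,y\}}$, $u\in\mathbb R^n$. This quotient has dimension $\binom n2-n=n(n-3)/2$. It remains to check that edge sets can be decoded when $n>4d+2$.

Suppose that two edge sets of maximum degree at most $d$ differ by $(u_x+u_y)$. The pairs on which they agree form a graph of minimum degree at least $n-1-2d>n/2$. Every node lies in a triangle of this graph, and the three equations of that triangle force $u_x=0$. So the two edge sets are equal.

### C.2 Dimension below $n-1$

We use the following result of Rasala [19]. For $n\ge9$, the only irreducible representations of $\mathfrak S_n$ of dimension below $n(n-3)/2$ are the trivial representation, the standard representation of dimension $n-1$, and their products with the sign. All irreducible representations of $\mathfrak S_n$ are real.

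In dimension below $n-1$, even permutations therefore act trivially. Any two pairs $(i,N_i)$ with the same degree are related by an even permutation, since the stabilizer of such a pair contains a transposition. So the first state depends only on the degree, and the network is an MPNN without identifiers.

Compare the following two graphs:

- two $k$-cycles joined by a path of length $n-2k+1$;
- a $2k$-cycle with two opposite nodes joined by a path of the same length.

Classify nodes by whether they lie on the joining path, and by their distance to the nearest node of degree three. The classes have the same sizes and the same neighbor counts in both graphs, so the outputs agree. For large $n$, only the first graph contains a $k$-cycle.

### C.3 Dimension below $n(n-3)/2$

A *cherry* is a pair of leaves with a common neighbor.

**Lemma 5.** *Let $n\ge9$. For every equivariant network of dimension below $n(n-3)/2$, some SMP gives the same output on all graphs with three disjoint cherries.*

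*Proof.* The trivial and standard representations both embed in $\mathbb R^n$. By Rasala's result, we can write $W_t=W_t^+\oplus W_t^-$, with $W_t^+\subseteq\mathbb R^{n\times c}$ and $W_t^-\subseteq\mathrm{sgn}\otimes\mathbb R^{n\times c}$ for some $c$.

Given $i$ and $l$, one cherry contains neither. Exchanging its leaves is an odd automorphism that fixes both. By (1), row $l$ of the $W_t^-$ component of $s_i$ equals its own negative. Thus all states lie in $W_t^+$.

Compose each layer with an equivariant projection $\mathbb R^{n\times c}\to W_t^+$ on its inputs, and with the projection onto $W_{t+1}^+$ on its output. This gives an SMP with the same states on these graphs. ∎

By Lemmas 3 and 5, it suffices to construct suitable twisting families over the prism that have three disjoint cherries and any large number of nodes.

**Cycles.** Let $k\ge12$, and start from the products with $K$ in Appendix B.3. Join every node of one fiber to a new node $z$ by its own path of length $k$. Attach to $z$, by one edge, a tree of maximum degree three with three disjoint cherries, of the size needed to reach $n$ nodes.

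Assign all new nodes to the chosen fiber. The isomorphisms of (T2) extend by permuting the new paths, so this is still a twisting family. No $k$-cycle has been added, and the degrees are bounded in terms of $k$ alone. This completes (a).

**Universality.** Subdivide one edge of the prism three times and every other edge twice, and take the parity graphs over the result. Assign each subdividing vertex to a nearest vertex of the prism. For an edge $e$ of the prism, place the twist on the edge of its subdivision where this assignment changes. This is a twisting family over the prism, since the twist can be moved along any path assigned to a single vertex.

These graphs are connected, because the four nodes over a prism vertex form a subdivided $K_4$ with their neighbors. All nodes have degree three, except the two nodes over the middle of the longer subdivision. Join these two to a new node $z$, and attach a tree to $z$ as above, keeping all degrees at most three. The new nodes join the fiber of these two nodes, and (T2) extends by fixing them.

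An isomorphism between the enlarged graphs $G$ and $G_e$ would preserve the 2-core, and also $z$, its only node of degree two. It would then restrict to an isomorphism of the parity graphs, contradicting Lemma 4. This proves (b). ∎

## D Proof of Proposition 1

Write $\bar x\equiv\bar x'$ if tuples of nodes of $G$ and $H$ satisfy the same formulas of counting logic with $m$ variables. This relation preserves equality and adjacency, and passes to subtuples. If the tuples have fewer than $m$ entries, there is a bijection $\pi$ such that $(\bar x,y)\equiv(\bar x',\pi y)$ for all $y$ [20].

For every $m$, Cai, Fürer and Immerman [10] construct connected cubic graphs $G$ and $H$ with $O(m)$ nodes whose empty tuples are equivalent. They are the parity graphs over a cubic expander with every edge subdivided twice. By Lemma 4, they are non-isomorphic even without node colors.

Suppose that all states $M_i$ on these graphs have rank at most $c$, where $c\ge1$ and $4c+7\le m$. We identify the initial state with $\mathbb 1_i\mathbb 1_i^\top$. We show by induction on the layer that

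$$(i,x,y)\equiv(i',x',y')\quad\Longrightarrow\quad M_i[x,y]=M_{i'}[x',y'].$$

A symmetric matrix $M_j$ has an invertible principal submatrix $M_j[T_j,T_j]$ whose size is its rank. For any such set $T_j$,

$$M_j=M_j[\cdot,T_j]\ M_j[T_j,T_j]^{-1}\ M_j[T_j,\cdot].\tag{7}$$

Extending the tuple $(j)$ by $T_j$ and applying the inductive hypothesis, in both directions, shows that equivalent nodes have states of equal rank.

Now let $(i,x,y)\equiv(i',x',y')$. Extend the first tuple by the three neighbors of $i$ and by the sets $T_j$, $j\in N[i]$, and extend the second to an equivalent tuple. They have at most $4c+6$ entries, so we obtain a bijection $\pi$ as above. It maps the first tuple to the second, and $N_i$ to $N_{i'}$.

By the inductive hypothesis, $M_{\pi j}[\pi z,\pi t]=M_j[z,t]$ for all $j\in N[i]$, $z\in V$ and $t\in T_j$. Since the ranks agree, (7) gives $M_{\pi j}=\pi.M_j$. By equivariance, the next states of $i$ and $i'$ are related by $\pi$, which completes the induction.

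The same argument shows that equivalent nodes have states in the same orbit. The bijection for the empty tuple matches every node with an equivalent one, so the two outputs agree. A network that distinguishes $G$ from $H$ thus needs rank $\Omega(m)=\Omega(n)$. ∎

## E Proof of Proposition 2

By Lemma 2 and (5), it suffices to count patterns built with $|J|\le r$. Equation (4) then has the form (2): the function $\beta$ lists the products $w_x^\varphi(y)$, and $\alpha$ multiplies $w_a^\varphi(l)$ by the required sums. The other steps of Appendix A.2 use only row-wise functions and sums over one neighbor.

Each unused coordinate of $\mathbf j$ multiplies the result by $d_i$. A channel with $\alpha=1$ holds $d_i^r$, which lets the next layer or the pooling remove this factor.

For fixed $n$, the functions $\alpha$ and $\beta$ are evaluated at finitely many points, so multilayer perceptrons can reproduce them exactly. ∎
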